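# Scatterbrain's Temperature Theorem from One Matrix Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dao, Winsor, Song, Rudra and Ré showed that, for clustered inputs, the softmax temperature decides whether attention calls for a low-rank, a sparse, or a sparse + low-rank approximation. Their proof truncates the exponential series and tracks the degree, rank, size and error of the truncation. We give a shorter proof that never truncates the series. The Schur product theorem shows that the attention matrix is exactly a block diagonal matrix plus a positive semidefinite matrix of small trace. This one fact gives the sparse + low-rank approximation and both rank lower bounds. Three of the theorem's seven claims are false for some parameters allowed by the printed statement. We prove two of them on exactly the range where they are true, and the third down to its true temperature threshold, up to a factor $1+o(1)$. The other four need no restriction.

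## 1 Introduction

An attention layer on $n$ tokens involves an $n\times n$ matrix, which efficient Transformers often replace by a sparse or a low-rank one. Scatterbrain [3] uses the sum of the two. The main theorem behind this choice [3, Theorem 1] concerns tokens that form many small clusters. Low rank suffices at high temperature and sparsity suffices at low temperature. In between, each fails alone while their sum succeeds.

The original proof uses a Taylor polynomial of the exponential as the low-rank part. This creates three tasks: (i) choose a degree that makes both the remainder and the rank small, (ii) bound the polynomial inside the clusters, where it is a poor approximation, and (iii) carry the resulting errors through each lower bound.

We observe that these tasks disappear if we ask for small *trace* instead of small rank. Specifically:

- In Section 3, we state the theorem and identify the parameters for which the printed version fails.
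- In Section 4, we present a semidefinite inequality between the attention matrix and its diagonal blocks, and explain how it gives both upper and lower bounds.
- In Appendices A.1 and A.2, we give the complete proof. Beyond elementary linear algebra and probability, it uses only the Schur product theorem and a $\chi^2$ tail bound. Appendix A.3, on which the proof does not depend, shows that the corrections to the statement are needed.

## 2 Problem Setting and Related Work

We fix notation and then describe the earlier arguments on which we draw.

**Problem Formulation:** Given $Q\in\mathbb R^{n\times d}$ and an inverse temperature $\beta$, let $A=QQ^\top$ and $M_\beta=\exp(\beta A)$. Functions of matrices are always applied entrywise. We ask how small $\|M_\beta-R\|_F$ can be when $R$ has few nonzero entries, has low rank, or is a sum of two such matrices. We write $X\succeq Y$ when $X-Y$ is positive semidefinite (PSD). "With high probability" means with probability tending to $1$ as $n\to\infty$.

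**The Original Proof:** The only earlier proof we know is [3, Appendix D.2]. It embeds the random model in an auxiliary matrix class, bounds a Taylor remainder, counts monomials, and finds one large eigenvalue in each block of size at least two. Its rank lower bounds therefore reach only ranks below the number of such blocks, although the statement concerns all ranks $n-\Omega(n)$. Our proof reaches all of these ranks. We keep three ideas from [3]: Gaussian concentration, placing the sparse part on the diagonal blocks, and ruling out sparse approximation by counting entries that are at least $1$.

**Entrywise Powers and Kernel Matrices:** A known way to bound the least eigenvalue of a kernel matrix is to expand it in entrywise powers of the Gram matrix and keep one high power, which is diagonally dominant. See Oymak and Soltanolkotabi [7] and Nguyen, Mondelli and Montúfar [6]. Our Lemma 3 is a block version of this idea that keeps every power and interpolates between two bounds. El Karoui [5] describes high-dimensional kernel matrices as a low-degree part plus a multiple of the identity. The scale $\beta\asymp\log n$ also appears in the phase transition of [4].

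**Low Rank from a Small Diagonal:** It is well known that a PSD matrix with small diagonal is close to a low-rank matrix; see Alon et al. [1] for an entrywise version. Budzinskiy [2] proves dimension-free bounds of this kind for inner-product kernels, including attention. We use only the folklore Frobenius version, Lemma 4. We claim no novelty for that lemma or for its use at high temperature.

## 3 Characterization of the Temperature Regimes

### 3.1 The Generative Model

The following is Process 1 of [3].

**Process 1.** Let $d=\Omega(\log^{3/2}n)$ and $0\le\Delta=O(\log^{-1/4}n)$. Partition $\{1,\dots,n\}$ into $C$ nonempty clusters of size at most $m=O(1)$, so that $C\ge n/m$.

1. Draw a vector $c_i$ for each cluster $i$ and a vector $g_a$ for each index $a$, all independently from $\mathcal N(0,I_d/d)$.
2. For $a$ in cluster $i$, let row $a$ of $Q$ be $z_a=c_i+\Delta g_a$.

The scales $1/\sqrt d$ and $\Delta/\sqrt d$ in [3] are standard deviations, as its estimates of the norms show. By passing to subsequences, we may assume that $C/n$ converges. We put
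$$\delta=10(m+1)\sqrt{(\log n)/d}=o(1).$$

### 3.2 Temperature and Approximation Error

Here is the theorem, with its claims numbered as in [3]. The conditions (C1)–(C3) are defined just below it. All proofs are in Appendix A.

**Theorem 1.** *Let $M_\beta$ come from Process 1 and fix $\epsilon\in(0,1)$. Each of the following holds with high probability.*

1. ***High temperature:*** *$|\beta|=o(\log n)$.*
   - *(a) Some $R$ of rank $n^{o(1)}$ has $\|M_\beta-R\|_F\le\epsilon n$.*
   - *(b) Every $R$ with $o(n^2)$ nonzero entries has $\|M_\beta-R\|_F=\Omega(n)$.*
2. ***Mid temperature:*** *$(1-\Delta^2)\log n\le\beta=O(\log n)$.*
   - *(a) Some sparse + low-rank $R$ with $n^{1+o(1)}$ parameters has $\|M_\beta-R\|_F\le\epsilon n$.*
   - *(b) Under (C1), every $R$ with $n-\operatorname{rank}R=\Omega(n)$ has $\|M_\beta-R\|_F=\Omega(n)$.*
   - *(c) Every $R$ with $o(n^2)$ nonzero entries has $\|M_\beta-R\|_F=\Omega(n)$.*
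3. ***Low temperature:*** *$\beta=\Omega(\log n)$.*
   - *(a) Under (C2), every $R$ with $n-\operatorname{rank}R=\Omega(n)$ has $\|M_\beta-R\|_F=\Omega(e^{\beta(1-\Delta^2)})$.*
   - *(b) Under (C3), some $R$ with $O(n)$ nonzero entries has $\|M_\beta-R\|_F\le\epsilon e^{\beta(1-\Delta^2)}$.*

Part 1 contains the range $\beta=o(\log n/\log d)$ of [3].

The three conditions do not appear in [3], but they cannot be omitted. If $\Delta=0$ and all clusters have size two, then $M_\beta$ has rank at most $n/2$, which refutes 2(b) and 3(a). At $\beta=\log n$, claim 3(b) contradicts 2(c) for small $\epsilon$. Indeed, the proof of part 3 in [3] assumes $\beta=\omega(\log n)$.

**The conditions.** For $t>0$ define
$$\lambda_t=\kappa\, e^{\beta(1+\Delta^2)(1-t/\sqrt d)},\qquad 
\kappa=\begin{cases}1&\text{if }C/n\to1,\\ 1-e^{-\beta\Delta^2}&\text{otherwise.}\end{cases}$$
The conditions involve only the parameters of the model:

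- **(C1)** $\sqrt n\,\lambda_t=\Omega(n)$ for each fixed $t$.
- **(C2)** $\sqrt n\,\lambda_t=\Omega(e^{\beta(1-\Delta^2)})$ for each fixed $t$.
- **(C3)** $\beta(1-\Delta^2-2\delta)\ge\log(n/\epsilon)$.

At the scale $\Delta=\Theta(\log^{-1/4}n)$, conditions (C1) and (C2) hold automatically for all $d$ and $\beta$ in their regimes. Appendix A.3 checks this and more. Condition (C3) holds whenever $\beta\ge(1+\eta)\log n$ for a fixed $\eta>0$. The next result shows that the conditions are sharp.

**Proposition 2.** *If (C1) fails, then the conclusion of 2(b) is false. If (C2) fails, then the conclusion of 3(a) is false. If $\beta\le\log n$ and $\epsilon<1/(2m)$, then the conclusion of 3(b) is false.*

## 4 Unifying the Upper and Lower Bounds

### 4.1 The Challenge

Let $B_\beta$ be the block diagonal matrix that keeps only the within-cluster entries of $M_\beta$. The difference $M_\beta-B_\beta$ has Frobenius norm $\Omega(n)$, so it cannot be ignored at mid temperature. For the upper bound we must compress it. For the lower bounds we must show that it does not cancel the large eigenvalues of $B_\beta$. Both follow once we know that it is nearly PSD.

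### 4.2 Intuition and Description

Every entrywise power of $A$ is PSD. In the $k$th power, the interaction between two clusters is also damped by a factor $\delta^k$. The first fact is the useful one for small $k$, and the second for large $k$. A weighted geometric mean of the two resulting bounds is valid for all $k$, and it sums to another exponential.

Set
$$\theta=\frac1{\sqrt{\log(1/\delta)}},\qquad \alpha=\delta^\theta\beta .$$
Then $\theta\to0$ and $\delta^\theta=e^{-1/\theta}\to0$. Thus $n^\theta=n^{o(1)}$ and $\alpha=o(\beta)$.

**Lemma 3.** *With high probability, for all $\beta\ge0$,*
$$M_\beta\succeq B_\beta-n^\theta B_\alpha. \tag{1}$$

### 4.3 Analysis

**Upper bounds:** The right side of (1) is sparse. The difference between the two sides is PSD, and its diagonal is that of $n^\theta B_\alpha$. For $\beta=O(\log n)$ these diagonal entries are $n^{o(1)}$, so the following lemma compresses the difference to rank $n^{o(1)}$.

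**Lemma 4.** *If $L\in\mathbb R^{n\times n}$ is PSD with diagonal entries at most $\mu$, where $\mu>0$, then some $R$ of rank at most $\mu^2/\epsilon^2$ has $\|L-R\|_F\le\epsilon n$.*

**Lower bounds:** For $\beta=\Omega(\log n)$, the term $n^\theta B_\alpha$ is negligible next to $B_\beta$, and (1) gives $M_\beta\succeq B_\beta/2$. Evaluating this on the kernel of $R$ handles the mid and low temperatures together.

**Lemma 5.** *Let $\beta=\Omega(\log n)$ and fix $\gamma\in(0,1)$. There is a constant $t=t(\gamma,m)$ such that, with high probability, every $R$ of rank at most $(1-\gamma)n$ has*
$$\|M_\beta-R\|_F\ge\tfrac14\sqrt{\gamma n/2}\;\lambda_t .$$

## 5 Discussion

**Limitations.** Like the original, Theorem 1 is an existence result for unnormalized attention with equal queries and keys. Our argument needs this symmetry. We locate the threshold for 3(b) at $(1+o(1))\log n$ but do not determine its lower-order terms. The second theorem of [3], on the bias and variance of the Scatterbrain estimator, already has a proof of a few lines and is not treated here.

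**Discussion and future work.** The proof of Lemma 3 uses randomness only to ensure that different clusters span nearly orthogonal subspaces. The inequality therefore holds for deterministic inputs with that property, whatever the cluster sizes. It would be useful to find a substitute for it when queries and keys differ.

## Appendix A: Proofs

Throughout, $n$ is large. We write $X[a,b]$ for an entry of $X$, and $X_{ij}$ for the block indexed by clusters $i$ and $j$. The all-ones matrix is $J$ and the entrywise product is $\circ$, with $X^{\circ0}=J$. We use two standard results.

- **Schur product theorem** [8]. If $X,Y\succeq0$, then $X\circ Y\succeq0$. Hence $X\succeq Y\succeq0$ gives, by induction, $X^{\circ k}\succeq X^{\circ(k-1)}\circ Y\succeq Y^{\circ k}\succeq0$. Summing the series gives $\exp(X)\succeq\exp(Y)\succeq0$.
- **$\chi^2$ tail bound** [9, Example 2.11]. If $x\sim\mathcal N(0,I_d/d)$ and $0<\rho<1$, then $\mathbb P(|\|x\|^2-1|\ge\rho)\le2e^{-d\rho^2/8}$.

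### A.1 The Lemmas

Let $G_i$ be the Gram matrix of $c_i$ and the vectors $g_a$ with $a$ in cluster $i$. Let $V_i$ be the span of these vectors.

**Lemma 6.** *With high probability, $\frac12I\preceq G_i\preceq\frac32I$ for all $i$, $\|z_a\|^2\le2$ for all $a$, and*
$$|\langle u,v\rangle|\le\delta\|u\|\|v\|\qquad\text{for all }u\in V_i,\ v\in V_j,\ i\ne j. \tag{2}$$

*Proof.* Let $\rho=5\sqrt{(\log n)/d}$. Apply the tail bound to each of the at most $2n$ vectors $c_i,g_a$, and to $(x\pm y)/\sqrt2$ for each pair $x,y$ of them. By polarization, their Gram matrix $G$ is entrywise within $\rho$ of $I$, except with probability at most $8n^{2-25/8}$.

Each block of $G-I$ then has operator norm at most $(m+1)\rho=\delta/2$. This gives the bounds on $G_i$, and so $\|z_a\|^2\le\frac32(1+\Delta^2)\le2$. It also gives (2), because the coefficient vectors of $u$ and $v$ have norms at most $\sqrt2\|u\|$ and $\sqrt2\|v\|$. ∎

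From now on we work on the event of Lemma 6.

*Proof of Lemma 3.* Let $H_k\succeq0$ be the block diagonal part of $A^{\circ k}$. For $i\ne j$, the matrix
$$\begin{pmatrix}\delta A_{ii}&A_{ij}\\A_{ji}&\delta A_{jj}\end{pmatrix}$$
has quadratic form $\delta\|u\|^2+2\langle u,v\rangle+\delta\|v\|^2$ with $u\in V_i$ and $v\in V_j$. It is PSD by (2), and so is its $k$th entrywise power. Pad these powers with zeros and sum over all pairs $i<j$ to get
$$A^{\circ k}-H_k+(C-1)\delta^kH_k\succeq0.$$
We also have $A^{\circ k}\succeq0$. Since $\min\{1,x\}\le x^\theta$ for $x\ge0$,
$$A^{\circ k}\succeq\bigl(1-\min\{1,n\delta^k\}\bigr)H_k\succeq H_k-n^\theta\delta^{\theta k}H_k .$$
Multiply by $\beta^k/k!$ and sum over $k\ge0$. ∎

*Proof of Lemma 4.* In the spectral decomposition of $L$, keep the eigenvalues above $\tau=\epsilon^2n/\mu$. As $\operatorname{tr}L\le n\mu$, there are at most $n\mu/\tau=\mu^2/\epsilon^2$ of them. The squares of the others sum to at most $\tau n\mu=\epsilon^2n^2$. ∎

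*Proof of Lemma 5.* Suppose $G_i\succeq sI$ with $s>0$. For $x$ supported on cluster $i$,
$$\Bigl\|\sum_ax_az_a\Bigr\|^2\ge s\Bigl(\bigl(\textstyle\sum_ax_a\bigr)^2+\Delta^2\|x\|^2\Bigr).$$
That is, $A_{ii}\succeq s(J+\Delta^2I)$. Exponentiating gives, for all $b\ge0$,
$$\exp(bA_{ii})\succeq e^{bs}J+\bigl(e^{bs(1+\Delta^2)}-e^{bs}\bigr)I. \tag{3}$$

First take $s=\frac12$ and $b=\beta-\alpha=\Omega(\log n)$ in every block. By Schur's theorem,
$$B_\beta=B_{\beta-\alpha}\circ B_\alpha\succeq e^{(\beta-\alpha)/2}B_\alpha\succeq2n^\theta B_\alpha .$$
So (1) gives $M_\beta\succeq B_\beta/2$.

Next take $s=1-t/\sqrt d\ge\frac12$, and call cluster $i$ *good* if $G_i\succeq sI$. Each entry of $G_i-I$ has mean zero and variance at most $2/d$. By Markov's inequality for $\|G_i-I\|_F^2$, a cluster fails to be good with probability at most $2(m+1)^2/t^2$. Choose $t$ to make this $\gamma/4$. If $C/n\to1$, require also that a good cluster be a singleton; this loses at most $2(n-C)=o(n)$ indices. The clusters are independent and of bounded size, so with high probability the good ones contain at least $(1-\gamma/2)n$ indices.

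Every good block of $B_\beta$ is $\succeq\frac12\lambda_tI$, by (3) with $b=\beta$. Indeed, for a singleton the right side of (3) is $e^{\beta s(1+\Delta^2)}$. For a larger block, drop the $J$ term and use $1-e^{-s\beta\Delta^2}\ge s(1-e^{-\beta\Delta^2})$.

The vectors in $\ker R$ supported on good clusters form a space of dimension at least $\gamma n/2$. Every unit vector $x$ in this space satisfies
$$\|(M_\beta-R)x\|=\|M_\beta x\|\ge x^\top M_\beta x\ge\tfrac12x^\top B_\beta x\ge\tfrac14\lambda_t .$$
Sum the squares over an orthonormal basis of the space. ∎

### A.2 Proof of Theorem 1

**High temperature.** For 1(a), write $M_\beta=\cosh(|\beta|A)\pm\sinh(|\beta|A)$. Both matrices on the right are PSD by Schur's theorem, with diagonal entries at most $e^{2|\beta|}=n^{o(1)}$. Apply Lemma 4 to each with accuracy $\epsilon/2$.

For 1(b), pick one row of $Q$ from each cluster. The signs of their $\binom C2$ inner products are uniform and pairwise independent: negating a row that lies in one pair but not in another flips only the first of the two signs. By Chebyshev's inequality, with high probability each sign occurs in at least $C^2/3$ entries of $A$. So for every real $\beta$, at least $C^2/3$ entries of $M_\beta$ are at least $1$. If $R$ has $o(n^2)$ nonzero entries, then
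$$\|M_\beta-R\|_F\ge\sqrt{C^2/3-o(n^2)}\ge n/(2m). \tag{4}$$

**Mid temperature.** The matrix $S=B_\beta-n^\theta B_\alpha$ has at most $mn$ nonzero entries. By Lemma 3, $M_\beta-S$ is PSD, and its diagonal entries are at most $n^\theta e^{2\alpha}=n^{o(1)}$. Lemma 4 gives $R'$ of rank $n^{o(1)}$ with $\|M_\beta-S-R'\|_F\le\epsilon n$. This proves 2(a). Claim 2(b) is Lemma 5 with (C1), and 2(c) is (4).

**Low temperature.** Claim 3(a) is Lemma 5 with (C2). For 3(b), take $R=B_\beta$. By (2), entries of $A$ between different clusters are at most $2\delta$. Hence, by (C3),
$$\|M_\beta-B_\beta\|_F\le ne^{2\beta\delta}\le\epsilon e^{\beta(1-\Delta^2)}.\qquad∎$$

### A.3 The Conditions: Range and Sharpness

**When the conditions hold.** Suppose $\Delta\ge n^{-1/5}$ and $\beta\ge1$. Then $\kappa\ge\Delta^2/2$, so $\sqrt n\,\kappa\ge n^{1/10}/2$. At mid temperature this gives $\sqrt n\,\lambda_t\ge n^{11/10-o(1)}$, so (C1) holds. Moreover,
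$$\frac{\sqrt n\,\lambda_t}{e^{\beta(1-\Delta^2)}}\ge\tfrac12n^{1/10}\,e^{2\beta(\Delta^2-t/\sqrt d)} .$$
So (C2) holds if in addition $d\Delta^4\to\infty$ or $\beta=o(\sqrt d\log n)$. For $\Delta=\Theta(\log^{-1/4}n)$ we have $d\Delta^4=\Omega(\log^{1/2}n)$, so both conditions hold.

*Proof of Proposition 2.* The statement about 3(b) follows from (4), since $e^{\beta(1-\Delta^2)}\le n$ when $\beta\le\log n$.

For the other two, fix $t>0$. We construct, with high probability, a matrix $R$ with
$$n-\operatorname{rank}R=\Omega(n)\qquad\text{and}\qquad\|M_\beta-R\|_F\le4\sqrt n\,\lambda_t.$$
If (C1) or (C2) fails for this $t$, then $R$ violates the corresponding conclusion along a subsequence.

Call an index $a$ *short* if $\|z_a\|^2\le h$, where $h=(1+\Delta^2)(1-t/\sqrt d)$. Since $\|z_a\|^2$ is distributed as $(1+\Delta^2)\chi^2_d/d$, the central limit theorem shows that $a$ is short with probability at least some constant $p>0$. We find $r=\Omega(n)$ orthonormal vectors $x$ with $x^\top M_\beta x\le2\lambda_t$.

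- Suppose $C/n\to1$. With high probability, $\Omega(n)$ clusters contain a short index $a$. Take the coordinate vectors $e_a$.
- Otherwise, $\Omega(n)$ clusters contain two indices $a,b$. Given the center, $z_a$ and $z_b$ are independent and identically distributed, so by Jensen's inequality both are short with probability at least $p^2$. With high probability this happens in $\Omega(n)$ clusters. In each of them put
$$y=\frac{e_a}{\sqrt{M_\beta[a,a]}}-\frac{e_b}{\sqrt{M_\beta[b,b]}}.$$
Lemma 6 gives $\|z_a-z_b\|^2\le4\Delta^2$. Therefore
$$y^\top M_\beta y=2-2e^{-\beta\|z_a-z_b\|^2/2}\le4\kappa,\qquad\|y\|^2\ge2e^{-\beta h}.$$
Take $x=y/\|y\|$. These vectors have disjoint supports.

The $r$ smallest eigenvalues of a symmetric matrix sum to at most the sum of its quadratic form over any $r$ orthonormal vectors (Ky Fan's principle). For $M_\beta$ they are nonnegative and sum to at most $2r\lambda_t$, so at least $r/2$ of them are at most $4\lambda_t$. Setting those eigenvalues to zero gives the required $R$. ∎
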